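# The Exact Tolerance of the Inertial Newton Algorithm to Gradient Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial Newton algorithm INNA of Castera, Bolte, Févotte and Pauwels has a whole interval of Lyapunov functions, with endpoints $(1\pm\sqrt{\alpha\beta})^2$. We show that the ratio of these endpoints is exactly the amount of preconditioning that the method can bear. We also determine the exact threshold for INNAprop, the combination of INNA with RMSprop scaling, for every value of the damping parameters and of the RMSprop memory. It is the best constant $\Lambda$ in a one-dimensional Hardy-type inequality, and it is finite unless $\alpha\beta=1$. Let $\varepsilon$ be the RMSprop regularizer. If the mini-batch gradients stay below $\varepsilon\Lambda$, then bounded runs approach the $D$-critical set of any non-smooth tame loss. For any larger bound, there is an average of two polynomials on which the algorithm, started at rest with small vanishing step-sizes, cycles forever away from the critical points with high probability. Finally, we compute the tolerance of general linear momentum schemes and show that storing more vectors does not improve on INNA.

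## 1 Introduction

How much can the gradients be rescaled before an inertial method stops minimizing? Gradient flow decreases the loss under any positive definite rescaling. An inertial method is more fragile, because momentum gathered at one scale can be spent at another.

We study this question for INNA [8], a mini-batch discretization of the dynamics of [1],
$$\ddot\theta+\alpha\dot\theta+\beta\nabla^2\mathcal J(\theta)\dot\theta+\nabla\mathcal J(\theta)=0,\qquad \alpha,\beta>0 .$$
Put $p=\dot\theta+\beta\nabla\mathcal J(\theta)$. Following [1], it is shown in [8, Section 3.4] that $\lambda\mathcal J(\theta)+\frac12\|p\|^2$ is non-increasing for every $\lambda$ between
$$\lambda_{\min}=(1-\sqrt{\alpha\beta})^2\quad\text{and}\quad\lambda_{\max}=(1+\sqrt{\alpha\beta})^2 .$$
A single value of $\lambda$ suffices for the convergence proof. We ask what the width of this interval measures, and we set
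$$\chi=\lambda_{\max}/\lambda_{\min}\in(1,+\infty].$$

The question has a concrete form. Bolte, Boustany, Pauwels and Purica [7] feed INNA with gradients rescaled as in RMSprop, and report good results for the resulting method, INNAprop. We know of no convergence theorem or counterexample for it.

More is known about ADAM, which rescales after forming the momentum. Its continuous model has a Lyapunov function when the forgetting rate of the second moments is at most four times that of the momentum [3, 4]. This yields convergence with vanishing step-sizes, including on non-smooth tame losses [20]. General bounded rescalings are treated in [10], under a smallness condition involving the smoothness constant of the loss. A central limit theorem with a non-convergent preconditioner is proved in [2]. All of these are sufficient conditions. On the negative side, the example of [15] uses a bias due to a fixed averaging parameter, and the cycles of [6] use a fixed step-size. Both effects disappear in the regime considered here.

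We obtain matching sufficient and necessary conditions.

- For INNAprop, we find the largest ratio between the gradients and the regularizer $\varepsilon$ that guarantees convergence on all tame losses (Theorem 3.1). Above it, the mini-batch noise itself drives an attracting cycle. The threshold tends to $\chi-1$ as the RMSprop memory shortens.
- For general preconditioners with spectrum in $[m,M]$, INNA is guaranteed to converge if and only if $M/m<\chi$. This is a case of a formula for general linear momentum schemes (Theorem 5.1 and Corollary 5.2).

Several tools come from control theory: Riccati equations for storage functions [17], the circle criterion [21] and its versions for gains of limited speed [9], and the losslessness of such criteria [13]. Their use in optimization was developed in [11]. We pass from continuous to discrete time with [5], as in [8].

Section 2 presents the algorithm and the threshold. Section 3 states the main theorem and proves convergence below the threshold. Section 4 constructs the cycles, and Section 5 treats general preconditioners.

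## 2 INNA with Rescaled Gradients

### 2.1 Losses and Mini-batches

Let $\mathcal J=\frac1N\sum_{n=1}^N\mathcal J_n$. Each $\mathcal J_n:\mathbb R^P\to\mathbb R$ is locally Lipschitz and *tame*, that is, definable in a fixed o-minimal structure. This covers polynomials and the usual losses of ReLU networks. With $\partial$ the Clarke subdifferential, put $D\mathcal J=\frac1N\sum_n\partial\mathcal J_n$. A point $\theta$ is *$D$-critical* if $0\in D\mathcal J(\theta)$.

The map $D\mathcal J$ is locally bounded, with closed graph and nonempty convex values. We use two facts from [8, Section 3.3].

- **Chain rule.** If $\theta(\cdot)$ is absolutely continuous, then for a.e. $t$ we have $\frac{d}{dt}\mathcal J(\theta)=\langle g,\dot\theta\rangle$ for all $g\in D\mathcal J(\theta)$.
- **Sard property.** $\mathcal J$ takes finitely many values on its $D$-critical set.

The mini-batches $\mathsf B_k$ are independent and uniform among the subsets of $\{1,\dots,N\}$ of a fixed size. Subgradients $g_{n,k}\in\partial\mathcal J_n(\theta_k)$ are selected measurably before $\mathsf B_k$ is drawn, and $g_k$ is their average over $n\in\mathsf B_k$. The conditional mean of $g_k$ thus belongs to $D\mathcal J(\theta_k)$.

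### 2.2 From INNA to INNAprop

Put $\kappa=1-\alpha\beta$. Given input vectors $v_k$, the INNA recursion is
$$p_k=\frac{\kappa\theta_k-\psi_k}{\beta},\qquad \theta_{k+1}=\theta_k+\gamma_k(p_k-\beta v_k),\qquad \psi_{k+1}=\psi_k+\gamma_kp_k. \tag{1}$$
The original method uses $v_k=g_k$. INNAprop uses
$$s_{k+1}=(1-\rho_k)s_k+\rho_k\,g_k^2,\qquad v_k=\frac{g_k}{\varepsilon+\sqrt{s_{k+1}}}, \tag{2}$$
where $\varepsilon>0$, $\rho_k\in(0,1]$, the initial $s$ is non-negative, and all operations are coordinatewise. A state is *at rest* if $\psi=\kappa\theta$ and $s=0$.

**Assumption 1.** The step-sizes are positive and deterministic, with $\sum_k\gamma_k=+\infty$ and $\gamma_k=o(1/\log k)$. When (2) is used, $(\rho_k)$ is deterministic and $\rho_k/\gamma_k\to\mu\in(0,+\infty)$.

The condition on $\gamma_k$ is that of [8]. In [7] the parameter $\rho_k$ is constant. We let it vanish with $\gamma_k$, as is done for ADAM in [3, 20].

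### 2.3 The Threshold

Suppose $\kappa\ne0$, and put $x=\psi/\kappa$ and $q=(\theta-x)/\beta$. The continuous model of (1) is $\dot\theta=\kappa q-\beta v$, $\dot x=q$. Equivalently,
$$\dot\theta=\beta\dot q+q,\qquad v=-(\dot q+\alpha q). \tag{3}$$
If $v_i=g_i/b_i$, with $g\in D\mathcal J(\theta)$ and positive weights $b_i(t)$, the chain rule gives
$$\frac{d}{dt}\mathcal J(\theta)=-\sum_{i=1}^P b_i\,\mathcal P(q_i),\qquad\text{where }\ \mathcal P(q)=(\dot q+\alpha q)(\beta\dot q+q). \tag{4}$$
For a bounded weight $b$ and a scalar function $q\in H^1(\mathbb R)$, let
$$Q_b(q)=\int_{\mathbb R}b\,\mathcal P(q)\,dt .$$
For a constant weight this form is positive, since $Q_1(q)=\int(\beta\dot q^2+\alpha q^2)$.

When the gradients are bounded by $G$, the fastest rise of the RMSprop weight is $\varepsilon+Gh_\mu$, where
$$h_\mu(t)=0\ \ (t\le0),\qquad h_\mu(t)=\sqrt{1-e^{-\mu t}}\ \ (t\ge0).$$
We shall see that this one profile decides convergence.

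**Definition 1.** For $\alpha,\beta,\mu>0$, the *threshold* is
$$\Lambda=\sup\big\{\lambda\ge0:\ Q_{1+\lambda h_\mu}(q)\ge0\ \text{ for all }q\in H^1(\mathbb R)\big\}.$$

The set in this definition is an interval, because $Q_b$ is linear in $b$.

## 3 Convergence Results for INNAprop

### 3.1 Main Result: the Threshold is Exact

**Theorem 3.1.** Fix $\alpha,\beta,\mu,\varepsilon>0$, and consider (1)–(2) under Assumption 1.

**(i)** Let the $\mathcal J_n$ be locally Lipschitz and tame. Almost surely on the event
$$\Big\{\sup_k\|\theta_k\|<\infty,\quad \limsup_k\|g_k\|_\infty<\varepsilon\Lambda\Big\},$$
every accumulation point of $(\theta_k)$ is $D$-critical, and $\mathcal J(\theta_k)$ converges.

**(ii)** Let $G>\varepsilon\Lambda$. There are polynomials $\mathcal J_1,\mathcal J_2$ on $\mathbb R^4$ and a nonempty open set $\mathsf O\subset\mathbb R^4$, independent of the step-sizes, with the following property. Use mini-batches of size one, and start at index $k_0$, at rest, from a point of $\mathsf O$. With probability tending to one as $k_0\to\infty$:

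- $(\theta_k)$ is bounded and $\|g_k\|_\infty<G$ for all $k$;
- $(\theta_k)$ does not converge, and none of its accumulation points is critical.

The threshold is explicit up to a factor that tends to one for short memory.

**Proposition 3.2.** If $\alpha\beta=1$, then $\Lambda=+\infty$. Otherwise,
$$\max\Big\{\chi-1,\ \frac{8\alpha\sqrt\beta}{(1+\alpha\beta)^{3/2}\sqrt\mu}\Big\}\ \le\ \Lambda\ \le\ (\chi-1)\sqrt{1+\frac4\mu\sqrt{\frac\alpha\beta}} .$$

### 3.2 Comments on Theorem 3.1

- *On the hyper-parameters.* INNAprop is guaranteed to converge with no restriction on the size of the gradients if and only if $\alpha\beta=1$. Otherwise, $\Lambda\to\chi-1$ as $\mu\to\infty$, and $\Lambda$ has order $\mu^{-1/2}$ as $\mu\to0$. For $(\alpha,\beta)=(0.1,0.9)$ and $\mu=1$, we get $2.44<\Lambda<3.75$. A worst-case guarantee then requires $\varepsilon$ to be comparable to the gradients.

- *On the mechanism.* In (ii), the iterates gather momentum where the mini-batch noise is weak. They then enter a region of strong noise, where RMSprop discounts the gradient, and the stored momentum lifts them higher than they had descended. The surplus pays for a slow return to the starting point.

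- *On regularity.* Part (i) allows non-smooth losses, while part (ii) uses polynomials. Assuming smoothness therefore does not raise the threshold.

- *On the scope.* Starting at a late index only means that the step-sizes are small from the beginning. As in [8], boundedness is assumed in (i). We do not settle the boundary case $\limsup_k\|g_k\|_\infty=\varepsilon\Lambda$.

### 3.3 Preliminary Variational Results

For $b>0$ and $c\in\mathbb R$, define
$$\Phi(b,c)=2\alpha b-\frac{(c-(1+\alpha\beta)b)^2}{2\beta b}=\frac{(c-\lambda_{\min}b)(\lambda_{\max}b-c)}{2\beta b}.$$
For absolutely continuous functions $c$ and $q$, completing the square gives
$$b\,\mathcal P(q)-\frac{d}{dt}\frac{cq^2}{2}=\beta b\Big(\dot q-\frac{c-(1+\alpha\beta)b}{2\beta b}\,q\Big)^2+\frac{\Phi(b,c)-\dot c}{2}\,q^2 . \tag{5}$$

**Proof of Proposition 3.2.** If $\alpha\beta=1$, then $\mathcal P(q)=\beta(\dot q+\alpha q)^2\ge0$, so $\Lambda=+\infty$. Suppose $\alpha\beta\neq1$.

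If $1\le b\le\chi$, then $\Phi(b,\lambda_{\max})\ge0$. Integrating (5) with $c=\lambda_{\max}$ gives $Q_b\ge0$. Hence $\Lambda\ge\chi-1$.

Next, $Q_1(q)\ge2\sqrt{\alpha\beta}\int|q\dot q|\ge2\sqrt{\alpha\beta}\,\|q\|_\infty^2$. Integration by parts gives
$$Q_{h_\mu}(q)\ge\int_0^\infty\Big(\alpha h_\mu-\frac{1+\alpha\beta}{2}\dot h_\mu\Big)q^2\,dt .$$
Since $\dot h_\mu\le h_\mu/(2t)$, the integrand is non-negative beyond $t_1=(1+\alpha\beta)/(4\alpha)$. As $h_\mu(t_1)\le\sqrt{\mu t_1}$, we get $Q_{h_\mu}(q)\ge-\frac{1+\alpha\beta}2\sqrt{\mu t_1}\,\|q\|_\infty^2$. This yields the second lower bound.

For the upper bound, take $q=e^{-\omega_0|t|}$ with $\omega_0=\sqrt{\alpha/\beta}$. Then $\mathcal P(q)=\omega_0\lambda_{\max}q^2$ for $t<0$, and $\mathcal P(q)=-\omega_0\lambda_{\min}q^2$ for $t>0$. Writing $I_j=2\omega_0\int_0^\infty e^{-2\omega_0t}h_\mu^j\,dt$, we obtain
$$2Q_{1+\lambda h_\mu}(q)=\lambda_{\max}-\lambda_{\min}(1+\lambda I_1),$$
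so $\Lambda\le(\chi-1)/I_1$. With $\nu=2\omega_0/\mu$, one has $I_2=\frac1{1+\nu}$ and $I_4=\frac2{(1+\nu)(2+\nu)}$. Hölder's inequality gives
$$I_1\ge I_2^{3/2}I_4^{-1/2}=\frac{\sqrt{1+\nu/2}}{1+\nu}\ge(1+2\nu)^{-1/2}.\qquad\square$$

The next lemma turns positivity for the profile $h_\mu$ into an energy that works for every RMSprop history.

**Lemma 3.3.** Let $0<G<\varepsilon\Lambda$. There are $\delta>0$ and a non-decreasing, continuously differentiable function $C$ on $[0,G^2]$ such that
$$0\le\mu(G^2-s)\,C'(s)\le\Phi\big(\varepsilon+\sqrt s,\,C(s)\big)-2\delta\varepsilon\qquad\text{for all }s\in[0,G^2].$$

**Proof.** Choose $G<G_1<G_2<\varepsilon\Lambda$ and put $b=\varepsilon+G_1h_\mu$. For some $\delta\in(0,\alpha)$ and all $q\in H^1(\mathbb R)$,
$$Q_b(q)=\Big(1-\frac{G_1}{G_2}\Big)Q_\varepsilon(q)+\frac{G_1}{G_2}Q_{\varepsilon+G_2h_\mu}(q)\ \ge\ \delta\int bq^2. \tag{6}$$
Let $l_\pm=1+\alpha\beta\pm2\sqrt{(\alpha-\delta)\beta}$. Let $c$ be the maximal solution of
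$$\dot c=\Phi(b,c)-2\delta b=\frac{(c-l_-b)(l_+b-c)}{2\beta b}$$
that equals $l_+\varepsilon$ on $(-\infty,0]$.

We first show that $c\ge0$. Fix $t_1$ in the domain of $c$. On $(-\infty,t_1]$, let $q$ be the solution of the linear equation that cancels the square in (5), with $q(t_1)=1$. It decays exponentially at $-\infty$. Extend it by $e^{-\alpha(t-t_1)}$ for $t>t_1$, where then $\mathcal P(q)=0$. By (5) and (6),
$$0\le Q_b(q)-\delta\int bq^2\le c(t_1)/2 .$$

Also $c\le l_+b$, because $b$ is non-decreasing and $c$ decreases whenever $c>l_+b$. So $c$ is defined on all of $\mathbb R$.

If $c<l_-b$ at some time, the gap $l_-b-c$ increases from then on. Since $b$ is bounded, $\dot c$ then stays below a negative constant, which contradicts $c\ge0$. Therefore $l_-b\le c\le l_+b$, and so $\dot c\ge0$.

Define $C$ by $C\big(G_1^2(1-e^{-\mu t})\big)=c(t)$ for $t\geq0$. Then $C'\ge0$ and
$$\mu(G_1^2-s)\,C'(s)=\Phi\big(\varepsilon+\sqrt s,C(s)\big)-2\delta(\varepsilon+\sqrt s),$$
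which implies the claim. $\square$

We use the differential inclusion method in the following form.

**Lemma 3.4** ([5, Proposition 1.3, Remark 1.5, Theorem 3.6, Proposition 3.27]). Let $F:\mathbb R^d\rightrightarrows\mathbb R^d$ be locally bounded, with closed graph and nonempty convex values. Let $E$ be continuous and non-increasing along the solutions of $\dot Z\in F(Z)$. Let $\mathsf S$ be a set such that $E(\mathsf S)$ is finite. Assume that any solution along which $E$ is constant on some interval $[0,t]$, $t>0$, starts in $\mathsf S$. Consider an adapted sequence
$$Z_{k+1}=Z_k+\gamma_k(f_k+\xi_k+r_k),$$
where $\gamma_k$ satisfies Assumption 1 and the $\xi_k$ are martingale differences bounded by a locally bounded function of $Z_k$. Consider the event where $(Z_k)$ is bounded, $f_k\in F(Z_k)$ for large $k$, and $r_k\to0$. Almost surely on this event, all accumulation points of $(Z_k)$ lie in $\mathsf S$, and $E(Z_k)$ converges.

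The global bounds assumed in [5] are obtained by localization. Outside a large ball, replace $\xi_k$ by zero and multiply $F$ by a positive continuous factor that makes it bounded. The latter only changes the time parametrization of the solutions.

### 3.4 Proof of Convergence Below the Threshold

**Proof of Theorem 3.1(i).** It suffices to fix a rational $G<\varepsilon\Lambda$ and to work on the event where $(\theta_k)$ is bounded and $\|g_k\|_\infty\le G$ for large $k$. On this event $(\psi_k)$ is bounded, since $\psi_{k+1}$ is eventually a convex combination of $\psi_k$ and $\kappa\theta_k$.

Let $\hat s$ denote the projection of $s$ onto $[0,G^2]^P$. Then $s_k-\hat s_k\to0$ and $s_{k+1}-s_k\to0$. Replacing $s_{k+1}$ by $\hat s_k$ in $v_k$ thus causes a vanishing error.

Suppose $\kappa\ne0$. The sequence $(\theta_k,x_k,s_k)$ has the form required by Lemma 3.4 for the inclusion
$$\dot\theta\in\kappa q-\beta\,\frac{D\mathcal J(\theta)}{\varepsilon+\sqrt{\hat s}},\qquad\dot x=q,\qquad\dot s\in\mu\big([0,G^2]^P-s\big).$$
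With $C$ from Lemma 3.3, put
$$E=\mathcal J(\theta)+\frac12\sum_{i=1}^PC(\hat s_i)\,q_i^2 .$$
Along a solution, $\frac d{dt}C(\hat s_i)\le\mu(G^2-\hat s_i)C'(\hat s_i)$ almost everywhere. Hence (4), (5) and Lemma 3.3 give
$$\dot E\le-\delta\varepsilon\|q\|^2 .$$
If $E$ is constant on $[0,t]$, then $q=0$ there. By (3), $\theta$ is constant and $v=0$. The solution therefore starts in
$$\mathsf S=\{q=0,\ 0\in D\mathcal J(\theta)\}.$$
The set $E(\mathsf S)$ is finite by the Sard property. Lemma 3.4 shows that all accumulation points are $D$-critical, that $q_k\to0$, and that $E$ converges along the iterates. So $\mathcal J(\theta_k)$ converges too.

If $\kappa=0$, then $p_k=-\psi_k/\beta\to0$ is an error term. The same argument applies to $(\theta_k,s_k)$ with $E=\mathcal J$. $\square$

**Remark 1.** The order of the operations matters. Suppose $\kappa\neq0$ and rescale after the momentum, as ADAM does:
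$$\dot q=-\alpha q-g,\qquad \dot\theta=\frac{\kappa q-\beta g}{\varepsilon+\sqrt s}.$$
Then (4) holds with $b=1/(\varepsilon+\sqrt s)$, and $\dot b\le\mu b/2$. The choice $c=|\kappa|b$ gives $\Phi(b,c)=2\min(\alpha,1/\beta)\,c$. By (5), the energy is non-increasing for gradients of any size as soon as $\mu\le4\min(\alpha,1/\beta)$. This is the analogue of the condition in [3, 4]. By Theorem 3.1(ii), no condition on $\mu$ alone can play this role for INNAprop.

## 4 Limit Cycles Above the Threshold

Throughout this section $G>\varepsilon\Lambda$, so that $\kappa\ne0$. We first design a periodic motion, and then build losses that produce it and make it attracting.

### 4.1 A Motion That Increases the Loss

**Lemma 4.1.** There are $\zeta\in C_c^\infty(\mathbb R)$, a constant $s_*$, and smooth functions $\bar s,\bar S:\mathbb R\to(0,G^2)$, both equal to $s_*$ outside a compact interval, such that
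$$\dot{\bar s}=\mu(\bar S-\bar s)\qquad\text{and}\qquad Q_{\varepsilon+\sqrt{\bar s}}(\dot\zeta)<0 .$$

**Proof.** Derivatives of test functions are dense in $H^1(\mathbb R)$. So $Q_{\varepsilon+Gh_\mu}(\dot\zeta)<0$ for some test function $\zeta$, supported in $[-t_1,t_1]$, say.

Take $s_*>0$ small. Let $\bar S$ equal $s_*$ for $t\le0$, rise quickly to $G^2-s_*$, and stay there until $t_1$. Put
$$\bar s(t)=s_*+\mu\int_{-\infty}^te^{-\mu(t-t')}\big(\bar S(t')-s_*\big)\,dt' .$$
On $[-t_1,t_1]$, we can make $\sqrt{\bar s}$ uniformly as close to $Gh_\mu$ as we wish. This gives the strict inequality.

After $t_1$, let $\bar S$ fall to $s_*/2$, stay there for a while, and return to $s_*$. Choose the waiting time so that $\int e^{\mu t}(\bar S-s_*)\,dt=0$. Then $\bar s=s_*$ for large $t$. $\square$

### 4.2 An Attracting Cycle

For smooth functions $U,H$ on $\mathbb R^3$ and a control $e(t)\in\mathbb R^3$, consider
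$$\dot\theta=\frac\kappa\beta(\theta-x)-\beta\,\frac{\nabla U(\theta)+e}{\varepsilon+\sqrt s},\qquad\dot x=\frac{\theta-x}\beta,\qquad\dot s=\mu\big((\nabla H(\theta))^2-s\big). \tag{7}$$
The function $U$ will give the mean loss, and $H$ the mini-batch noise. Let $\mathbf 1=(1,1,1)$ and identify the plane $\mathbf 1^\perp$ isometrically with $\mathbb C$.

We use an elementary extension fact. Let $\bar g$ be a smooth vector field along a smooth embedded closed curve $\bar\theta$, with $\oint\langle\bar g,d\bar\theta\rangle=0$. Then $\bar g$ is the restriction of a smooth gradient. Indeed, in a tubular neighborhood, assign the value $\int_0^t\langle\bar g,\dot{\bar\theta}\rangle+\langle\bar g(t),n\rangle$ to the point $\bar\theta(t)+n$, where $n\perp\dot{\bar\theta}(t)$. Then apply a cut-off.

**Lemma 4.2.** There are smooth $U,H$ such that (7), with $e=0$, has an orbitally asymptotically stable periodic solution $(\bar\theta,\bar x,\bar s\mathbf 1)$ with $\bar s>0$. Along it, $\nabla U\ne0$ and $0<\partial_iH<G$. Moreover, $\bar\theta$ lies in $\mathbb C\setminus\{0\}$ and its argument has a positive derivative.

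**Proof.** *Step 1: the motion.* We insert the motion of Lemma 4.1 into a slow rotation on a large circle. Let $\mathsf I$ be a compact interval containing the supports of $\zeta$, $\bar s-s_*$ and $\bar S-s_*$. For large $R$, put $\omega=R^{-3}$ and $T=2\pi R^3$. Extend $\zeta,\bar s,\bar S$ periodically from $[-T/2,T/2]$, and define
$$\bar x=(R+\zeta)e^{i\omega t},\qquad\bar q=\dot{\bar x},\qquad\bar\theta=\bar x+\beta\bar q,\qquad\bar u=\dot{\bar\theta},\qquad\bar v=-(\dot{\bar q}+\alpha\bar q).$$
These functions satisfy (3). We work on one period, and constants in $O(\cdot)$ do not depend on $R$.

On $\mathsf I$, we have $\bar q=\dot\zeta+O(R^{-2})$ and $\dot{\bar q}=\ddot\zeta+O(R^{-2})$. Outside $\mathsf I$,
$$|\bar q|=R^{-2},\qquad\bar u=(1+i\beta\omega)\bar q,\qquad\bar v=-(\alpha+i\omega)\bar q. \tag{8}$$
From
$$\bar\theta=e^{i\omega t}(R+\zeta)\Big(1+\frac{\beta\dot\zeta}{R+\zeta}+i\beta\omega\Big)$$
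we get $\frac d{dt}\arg\bar\theta=\omega(1+O(1/R))$. So $\bar\theta$ traces an embedded closed curve $\Gamma$, and $|\bar u|\ge R^{-2}/2$. Also $\bar v$ never vanishes, because
$$\operatorname{Im}(e^{-i\omega t}\bar v)=-\omega\big(\alpha(R+\zeta)+2\dot\zeta\big).$$

*Step 2: the potentials.* Put $\bar b=\varepsilon+\sqrt{\bar s}$. By Step 1 and Lemma 4.1, for large $R$,
$$\int_{-T/2}^{T/2}\bar b\,\langle\bar v,\bar u\rangle\,dt=-\int_{\mathsf I}\bar b\,\mathcal P(\dot\zeta)\,dt+O(1/R)>0 .$$
With a constant weight in place of $\bar b$, the left side is a negative multiple of $\int(\beta|\dot{\bar q}|^2+\alpha|\bar q|^2)$. We may therefore replace $(\bar s,\bar S)$ by a convex combination of itself and $(s_*,s_*)$ for which the left side is zero. This preserves $\dot{\bar s}=\mu(\bar S-\bar s)$. Both functions stay in a compact subinterval of $(0,G^2)$ that does not depend on $R$.

The field $\bar b\,\bar v$ now has zero circulation along $\Gamma$. So does $\sqrt{\bar S}\,\mathbf 1$, which is orthogonal to $\Gamma$. Choose smooth $U_0,H$ with these gradients on $\Gamma$. For $L>0$, let $U$ be smooth and equal to
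$$U_0+\tfrac L2\operatorname{dist}(\cdot,\Gamma)^2$$
near $\Gamma$. For every $L$, the curve $\bar Z=(\bar\theta,\bar x,\bar s\mathbf 1)$ solves (7) with $e=0$.

*Step 3: stability.* Write a solution of the linearized equation as $\varphi\dot{\bar Z}+(n,X,\sigma)$, with $\varphi$ scalar and $n\perp\bar u$. Put $S=(\nabla H)^2$ and $\vartheta=\beta/(2\bar b\sqrt{\bar s})=O(1)$. On $\Gamma$, the Hessian of $\frac12\operatorname{dist}(\cdot,\Gamma)^2$ is the projection onto $\bar u^\perp$. Since $\dot{\bar Z}$ itself solves the linearized equation,
$$\begin{aligned}
\dot n&=\tfrac\kappa\beta(n-X)-\tfrac{\beta}{\bar b}\big(\nabla^2U_0\,n+Ln\big)+\vartheta\,\bar v\odot\sigma-\dot\varphi\,\bar u,\\
\dot X&=\tfrac1\beta(n-X)-\dot\varphi\,\bar q,\\
\dot\sigma&=\mu\big(S'(\bar\theta)\,n-\sigma\big)-\dot\varphi\,\dot{\bar s}\,\mathbf 1,
\end{aligned}$$
where $\odot$ is the coordinatewise product in $\mathbb R^3$. Differentiating $\langle n,\bar u\rangle=0$ gives
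$$\dot\varphi=\frac{\langle-\frac\kappa\beta X+\vartheta\,\bar v\odot\sigma,\ \bar u\rangle}{|\bar u|^2}+O_R(|n|).$$
The last constant depends on $R$ but not on $L$, because $Ln\perp\bar u$.

Let $Y=(X,\sigma)$, and consider the terms of $\dot Y$ that do not involve $n$. On $\mathsf I$, their coefficients are $O(1+1/|\bar u|)=O(R^2)$. Outside $\mathsf I$, we have $\dot{\bar s}=0$, and by (8) these terms equal
$$\Big(-\frac X\beta+\frac\kappa\beta\,\frac{\langle X,\bar u\rangle\bar u}{|\bar u|^2},\ -\mu\sigma\Big)+O(R^{-2})|Y| .$$
The main part is a symmetric map with eigenvalues $-\alpha$, $-1/\beta$ and $-\mu$. Consequently,
$$\frac12\frac d{dt}\big(|n|^2+|Y|^2\big)\le\ell(t)|Y|^2+C_R|n|\big(|n|+|Y|\big)-\frac{\beta L}{\varepsilon+G}|n|^2,$$
where $\ell=O(R^2)$ on $\mathsf I$, and $\ell=-\frac12\min(\alpha,1/\beta,\mu)$ elsewhere.

The period has order $R^3$, so we can fix $R$ with $\int\ell<0$. Choose $\delta>0$ with $\int(\ell+\delta)<0$. For large $L$, the right side above is at most $(\ell+\delta)(|n|^2+|Y|^2)$. The monodromy is then a contraction modulo the direction of the flow. All non-trivial Floquet multipliers lie in the open unit disc, which proves the stability. $\square$

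### 4.3 Proof of Non-convergence

**Proof of Theorem 3.1(ii).** An asymptotically stable cycle has a smooth Lyapunov function $V\ge0$ on a neighborhood. It vanishes exactly on the cycle and has a negative derivative along the flow elsewhere [18]. Choose $a>0$ so small that $\{V\le4a\}$ is compact and the following hold on it: $s>0$, $\nabla U\ne0$, $\|\nabla H\|_\infty<G$, and the projection of $\theta$ onto $\mathbb C$ has positive angular velocity.

*Step 1: reaching the cycle from rest.* Start (7) from $\theta=x=\bar\theta(0)$ and $s=0$, and impose $\theta=\bar\theta$. The last two equations give $x-\bar x\to0$ and $s-\bar s\mathbf 1\to0$. The first equation defines a continuous control $e(t)$. Once $V<a/2$, bring $e$ continuously to zero, quickly enough that $V$ stays below $a$.

The resulting solution converges to the cycle and satisfies $\|\nabla H\|_\infty<G$ throughout. It is the only solution with this control and initial state. Indeed, any such solution has $s_i(t)\ge c_0t$ for small $t$ and some $c_0>0$. Gronwall's lemma then applies with the integrable Lipschitz constant $O(t^{-1/2})$.

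We generate the control with one more coordinate. For small $\nu>0$, let
$$\dot z=\frac\kappa\beta(z-y)-\beta\nu z,\qquad\dot y=\frac{z-y}\beta,\qquad z(0)=y(0)=1. \tag{9}$$
Then $\ddot z+(\alpha+\beta\nu)\dot z+\nu z=0$ and $\dot z(0)=-\beta\nu$. For small $\nu$, the function $z$ is a combination of two decaying real exponentials, and the slower one has a positive coefficient. Thus $\dot z$ is negative at $0$ and near infinity, hence everywhere. We can therefore write $e(t)=f(z(t))$, where $f:\mathbb R\to\mathbb R^3$ is continuous and vanishes near $0$.

Let $F$ be the autonomous field in $Z=(\theta,x,s,z,y)$ given by (7) and (9), with $e=f(z)$. Let $V_1(z,y)$ be a positive definite quadratic strict Lyapunov function for (9), scaled so that $f(z)=0$ when $V_1\le4a$. Put $W=V+V_1$. Then
$$\langle\nabla W,F\rangle<0\quad\text{on the compact set }\{a\le W\le4a\}. \tag{10}$$
Our reference solution reaches $\{W<a/2\}$ at some time $T_1$.

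*Step 2: the losses.* On large balls, approximate $U$ and $H$ in $C^1$, and $f$ uniformly, by polynomials $\tilde U,\tilde H,\tilde f$. For small $\eta>0$, define two polynomials on $\mathbb R^3\times\mathbb R$ by
$$\mathcal J_{1,2}(\eta^2\theta,\eta z)=\eta^4\big(\tilde U(\theta)+\langle\tilde f(z),\theta\rangle\big)+\tfrac12\varepsilon\nu\eta^2z^2\pm\eta^2\tilde H(\theta).$$
Their gradients at that point are
$$\Big(\eta^2\big(\nabla\tilde U(\theta)+\tilde f(z)\big)\pm\nabla\tilde H(\theta),\ \ \eta\,\varepsilon\nu z+O(\eta^3)\Big). \tag{11}$$

Write the algorithm in the rescaled variables $Z$. The parameter is $(\eta^2\theta,\eta z)$, the auxiliary variable is $\psi=\kappa(\eta^2x,\eta y)$, and $s$ consists of the first three second moments. Fix a small compact neighborhood of the union of $\{W\le4a\}$ and the reference path, on which $\|\nabla H\|_\infty<G$.

While $Z_k$ stays in this neighborhood, the fourth second moment is $O(\eta^2)$, since it starts from zero. By (11),
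$$Z_{k+1}=Z_k+\gamma_k\big(F(Z_k)+\xi_k+r_k\big),\qquad\|r_k\|\le\delta_0,$$
where the $\xi_k$ are bounded martingale differences. We can make $\delta_0$ arbitrarily small by choosing first the approximations, then $\eta$, then $k_0$. For such choices, (11) also gives $\|g_k\|_\infty<G$ in this neighborhood, and $\nabla\mathcal J\ne0$ on $\{W\le4a\}$.

*Step 3: trapping.* Let $\bar\gamma_j=\sup_{k\ge j}\gamma_k$. Over the time horizon $T_1$, the martingale $\sum\gamma_k\xi_k$, stopped on leaving the neighborhood, has variance $O(\bar\gamma_{k_0})$. By uniqueness and the Arzelà–Ascoli theorem, curves that solve the integral equation of the reference solution up to a small enough error stay close to it on $[0,T_1]$.

Take $\delta_0$ small, and let $\mathsf O$ be a small neighborhood of $(\eta^2\bar\theta(0),\eta)$. By Doob's inequality, the run follows the reference path and reaches $\{W<a\}$ with probability tending to one.

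While $W(Z_k)\le3a$, the increment of $W(Z_k)$ is bounded in absolute value by $C_1\gamma_k$. By (10), when $W(Z_k)\in[a,3a]$ its conditional mean is at most $-c_1\gamma_k$, for some $c_1>0$. By Hoeffding's lemma,
$$\exp\Big(\frac{2c_1W(Z_k)}{C_1^2\bar\gamma_j}\Big),\qquad k\ge j,$$
is a supermartingale until $W$ leaves $[a,3a]$.

If $W$ ever exceeds $3a$, it does so during an excursion that starts in $[a,2a]$ at some index $j$ and does not fall below $a$. The probability of this is at most
$$\sum_{j\ge k_0}\exp\Big(-\frac{2c_1a}{C_1^2\bar\gamma_j}\Big).$$
This tends to zero, because $\bar\gamma_j=o(1/\log j)$. Outside these exceptional events, the run is bounded, its gradients stay below $G$, and it has no critical accumulation point.

Finally, inside the trap the polar angle of $\theta$ has increments $O(\gamma_k)$, with conditional means at least $c_2\gamma_k$ for some $c_2>0$. By the martingale law of large numbers, the angle tends to $+\infty$ almost surely on the trapping event. So the iterates do not converge. $\square$

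## 5 General Preconditioners and General Momentum

We now replace RMSprop by a general matrix rule, and allow any finite linear memory.

### 5.1 A General Tolerance Formula

Let $\mathsf M\in\mathbb R^{d\times d}$ be Hurwitz, let $\mathsf b,\mathsf c\in\mathbb R^d$, and let $\beta>0$. With a memory $Y_k\in\mathbb R^{d\times P}$, consider
$$v_k=A_kg_k,\qquad\theta_{k+1}=\theta_k-\gamma_k(\beta v_k+Y_k^\top\mathsf c),\qquad Y_{k+1}=Y_k+\gamma_k(\mathsf MY_k+\mathsf bv_k^\top). \tag{12}$$
Its transfer function is $K(z)=\beta+\mathsf c^\top(zI-\mathsf M)^{-1}\mathsf b$. We assume $\operatorname{Re}K(i\omega)>0$ for all real $\omega$. This class contains INNA, quasi-hyperbolic momentum [12], and their versions with several moving averages.

Let $0<m\le M$. We call $(A_k)$ *$(m,M)$-admissible* if:

- each $A_k$ is symmetric and is chosen before $\mathsf B_k$ is drawn;
- $mI\preceq A_k\preceq MI$;
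- $\|A_{k+1}-A_k\|\le C_0\gamma_k$ for some constant $C_0$, which may be arbitrarily large.

Define
$$\chi(K)=\sup_{\tau>0}\ \inf_{\omega\in\mathbb R}\ \Big|\frac{K(i\omega)+\tau}{K(i\omega)-\tau}\Big|^2 .$$

**Theorem 5.1.** Consider (12) under Assumption 1.

**(i)** Suppose $M/m<\chi(K)$. For all locally Lipschitz tame losses and all admissible $(A_k)$, almost surely on the event that $(\theta_k)$ is bounded, its accumulation points are $D$-critical and $\mathcal J(\theta_k)$ converges.

**(ii)** Suppose $M/m>\chi(K)$. There is a polynomial $\mathcal J$ on $\mathbb R^4$ such that, whenever $\sup_k\gamma_k$ is small enough, some full-batch run with admissible $(A_k)$ is bounded and has no critical accumulation point.

**Proof.** (i) If $v=Ag$ with $mI\preceq A\preceq MI$, polarization gives, for every vector $w$,
$$4\tau\langle g,w\rangle=4\langle A^{-1}\tau v,w\rangle\ge\tfrac1M\|w+\tau v\|^2-\tfrac1m\|w-\tau v\|^2. \tag{13}$$
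Choose $\tau>0$ such that $\frac1M|K(i\omega)+\tau|^2-\frac1m|K(i\omega)-\tau|^2>0$ for all $\omega\in\mathbb R\cup\{\infty\}$.

By the strict Kalman–Yakubovich–Popov lemma [14, Theorem 1], this frequency inequality is equivalent to the existence of a symmetric matrix $\Pi$ and of $\delta>0$ such that
$$2y^\top\Pi(\mathsf My+\mathsf bv)\le\tfrac1M(w+\tau v)^2-\tfrac1m(w-\tau v)^2-\delta(\|y\|^2+v^2)$$
for all $y\in\mathbb R^d$ and $v\in\mathbb R$, where $w=\beta v+\mathsf c^\top y$.

If $(\theta_k)$ is bounded, so is $(Y_k)$, since $\mathsf M$ is Hurwitz. We apply Lemma 3.4 to $(\theta_k,Y_k,A_k)$. The limiting inclusion is the continuous form of (12), with $\|\dot A\|\le C_0$ and $v\in\hat A\,D\mathcal J(\theta)$. Here $\hat A$ is the projection of $A$ onto $\{mI\preceq A\preceq MI\}$.

Sum the last inequality over the coordinates, and use (13) with $w=-\dot\theta$. The chain rule gives
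$$\frac d{dt}\Big(4\tau\mathcal J(\theta)+\operatorname{tr}Y^\top\Pi Y\Big)\le-\delta\big(\|Y\|^2+\|v\|^2\big).$$
We conclude as in Section 3.4, with $\mathsf S=\{Y=0,\ 0\in D\mathcal J(\theta)\}$.

(ii) Put $r=(M-m)/(M+m)$ and
$$f_\omega(\tau)=r\tau^2-2\tau\operatorname{Re}K(i\omega)+r|K(i\omega)|^2 .$$
The hypothesis implies that the compact intervals $\{f_\omega\le0\}$ have empty intersection. By Helly's theorem, so do two of them, say those of $\omega_1$ and $\omega_2$. By the minimax theorem, some convex combination $\pi_1f_{\omega_1}+\pi_2f_{\omega_2}$ is positive on $\mathbb R$. Its discriminant is negative, which means
$$0<\sum_j\pi_j\operatorname{Re}K(i\omega_j)<r\Big(\sum_j\pi_j|K(i\omega_j)|^2\Big)^{1/2}. \tag{14}$$
By symmetry and continuity, we may take the $\omega_j$ positive and rational.

In $\mathbb C^2=\mathbb R^4$, set
$$\bar v_j=\sqrt{\pi_j}\,e^{i\omega_jt},\qquad \bar w_j=K(i\omega_j)\bar v_j,\qquad \bar\theta_j=-\frac{\bar w_j}{i\omega_j}.$$
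Let $\bar Y$ be the periodic response of the memory to $\bar v$. Then $(\bar\theta,\bar Y)$ solves the continuous form of (12) with input $\bar v$, and $\bar\theta$ traces an embedded closed curve. By (14), the angle between $\bar v$ and $\bar w$ has a constant cosine $r_0\in(0,r)$.

Let $a=(M+m)/2$. Let $\bar g$ be the component of $\bar v$ orthogonal to $\bar w$, rescaled so that $\langle a\bar g,\bar v\rangle=\|\bar v\|^2$. Then $\bar v-a\bar g$ is orthogonal to $\bar v$, is not parallel to $\bar g$, and has norm $r_0a\|\bar g\|<\frac{M-m}2\|\bar g\|$.

For $(g,v)$ near $(\bar g,\bar v)$, put $e=v-ag$, and let $\mathcal H$ be the hyperplane reflection exchanging $g/\|g\|$ and $e/\|e\|$. The symmetric matrix
$$A(g,v)=aI+\frac{\|e\|}{\|g\|}\,\mathcal H$$
depends smoothly on $(g,v)$, has its spectrum in $(m,M)$, and maps $g$ to $v$.

Since $\bar g\perp\dot{\bar\theta}$, the extension fact of Section 4.2 applies. After approximation, we get a polynomial $\mathcal J$ with $\nabla\mathcal J(\bar\theta)$ as close to $\bar g$ as we wish.

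Let $t_k=\sum_{j<k}\gamma_j$. Start from $(\bar\theta(0),\bar Y(0))$ and choose
$$v_k=\bar v(t_k)+\nu\big(\theta_k-\bar\theta(t_k)\big),\qquad A_k=A\big(\nabla\mathcal J(\theta_k),v_k\big).$$
The deviation from $(\bar\theta,\bar Y)(t_k)$ satisfies $\Delta_{k+1}=(I+\gamma_k\mathsf N_\nu)\Delta_k+O(\gamma_k^2)$, where in each coordinate
$$\mathsf N_\nu=\begin{pmatrix}-\beta\nu&-\mathsf c^\top\\ \nu\mathsf b&\mathsf M\end{pmatrix}.$$
For small $\nu>0$ this matrix is Hurwitz, because the simple eigenvalue $0$ of $\mathsf N_0$ moves to $-\nu K(0)+o(\nu)$. Hence $\sup_k\|\Delta_k\|=O(\sup_k\gamma_k)$. For small step-sizes, the $A_k$ are therefore well defined and admissible, and $\nabla\mathcal J(\theta_k)$ stays away from zero. $\square$

### 5.2 Application to INNA

**Corollary 5.2.**

**(a)** For INNA with $v_k=A_kg_k$, the conclusion of Theorem 5.1(i) holds for all losses, step-sizes and $(m,M)$-admissible preconditioners if and only if
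$$\frac Mm<\Big(\frac{1+\sqrt{\alpha\beta}}{1-\sqrt{\alpha\beta}}\Big)^2=\chi .$$

**(b)** Every scheme (12) with $K(\infty)=\beta$ and $K(0)=1/\alpha$ has $\chi(K)\le\chi$. Equality holds if $K(z)=\beta+\sum_j\kappa_j/(z+\alpha_j)$, with all $\alpha_j>0$ and all $\kappa_j$ of the same sign.

**Proof.** (b) Keep only $\omega=0$ and $\omega\to\infty$ in the definition of $\chi(K)$. The best $\tau$ is then $\sqrt{\beta/\alpha}$, and the value is $\chi$.

For this $\tau$, the set $\{w:|w+\tau|^2\ge\chi|w-\tau|^2\}$ is the closed disc whose diameter joins $\beta$ to $1/\alpha$. It reduces to a point if $\alpha\beta=1$. Each term $\kappa_j/(i\omega+\alpha_j)$ lies in the disc whose diameter joins $0$ to $\kappa_j/\alpha_j$. Adding these discs proves the case of equality.

(a) Recursion (1) gives $p_{k+1}=p_k-\gamma_k(\alpha p_k+\kappa v_k)$. This is (12) with $Y_k=-p_k^\top$ and $K(z)=\beta+\kappa/(z+\alpha)$. Sufficiency follows from (b) and Theorem 5.1(i).

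For necessity, including the case of equality, we may rescale the loss and assume $[m,M]=[\lambda_{\min},\lambda_{\max}]$. On $\mathbb C$, take
$$\mathcal J(\theta)=\frac\alpha{2\beta\kappa}|\theta|^2,\qquad w=\kappa\,\frac{1-i\sqrt{\alpha\beta}}{1+i\sqrt{\alpha\beta}} .$$
Since $|w-(1+\alpha\beta)|=2\sqrt{\alpha\beta}$, some real symmetric matrix with eigenvalues $\lambda_{\min},\lambda_{\max}$ maps $1$ to $w$. Let $A_k$ be its conjugate by the rotation of angle $\arg\theta_k$. Then $A_k\theta_k=w\theta_k$, and the recursion is complex linear.

Its characteristic equation $z+\frac{\alpha w}{\beta\kappa}K(z)=0$ has the root $z=i\sqrt{\alpha/\beta}$. Starting from a corresponding eigenvector, we get
$$\theta_{k+1}=\big(1+i\gamma_k\sqrt{\alpha/\beta}\big)\theta_k .$$
So $(A_k)$ is admissible. If $\sum\gamma_k^2<\infty$, then $|\theta_k|$ has a finite positive limit, whereas the only critical point is $0$. $\square$

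**Remark 2.** With $\varkappa=\max(\alpha\beta,1/(\alpha\beta))$, the condition in (a) reads $(\sqrt{M/m}-1)(\sqrt\varkappa-1)<2$. This has the form of the classical condition for $AB+BA$ to be positive definite, given the condition numbers of $A$ and $B$ [16]. In this sense the momentum acts as a second preconditioner, in time, with condition number $\varkappa$.

## 6 Conclusion

The width of the Lyapunov interval of INNA is its exact tolerance to preconditioning. No scheme of the form (12) with the same instantaneous and stationary gains tolerates more. For RMSprop scaling [19], a one-dimensional inequality separates convergence on all tame losses from attracting cycles on polynomial ones. These are worst-case results, and they do not say how often such cycles occur in training. They suggest three safeguards: bounding the range of the rescaling, choosing $\alpha\beta$ close to one, or rescaling after the momentum as in Remark 1.
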